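# AoI-Delay Tradeoff in Mobile Edge Caching: Near-Optimal Scheduling for Independent Sources and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mobile edge caching (MEC), a base station uses the same $N$ slots per frame to refresh $M$ cached messages and to deliver them, so age of information (AoI) and service delay compete. For an inner part of the achievable region, Li, Huang, Qin, and Yang bounded the AoI of their algorithm by a constant above $M+1$ plus $O(1/V)$, and its delay by $O(V)$. Neither bound is compared with the optimum. We strengthen this result in the same model, assuming that arrivals have finite variance and that each transmission fits in a frame. First, we determine the achievable region up to its boundary and give one policy that beats both bounds for all $V$. Next, we consider independent sources with bounded variance-to-mean ratios, uniformly mixing Markov uplinks, comparable delay weights, and bounded transmission sizes. At every load $\rho<1$, an algorithm based on linear programming matches both the AoI and the delay of any policy to within $\tilde O(M^{2/3}/\delta)$ frames, where $\delta=N(1-\rho)$. Finally, for equal delay weights, we prove a converse and an achievability bound that meet in a heavy-load regime with many messages. In that regime the optimal AoI $A$ and delay $D$ satisfy $\sqrt A+\sqrt D\sim\sqrt\Theta$, for an explicit $\Theta$ of order $M/\delta$.

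**Index Terms:** Mobile edge caching, age of information, service delay, achievable region, asymptotic optimality.

## I. Introduction

An edge cache shortens the path from data to users, but a cached copy of a time-sensitive message ages until the base station (BS) fetches it again. Two quantities describe the resulting quality of service. The age of information (AoI) [2] measures how old a delivered message is, and the service delay measures how long the user waited for it. When refreshes and deliveries share a channel, the BS must decide both when to refresh a message and whether a request should wait for that refresh.

A theory of this tradeoff should say which AoI-delay pairs are possible and how to attain them. We study these questions in the multi-source, multi-slot model of Li, Huang, Qin, and Yang [1].

### A. Related Works

For refreshes alone, Yates et al. [3] showed that refresh rates should be proportional to the square roots of the popularities. Tang et al. [4] extended this rule to unequal update durations. Requests do not queue in these models. Zhang et al. [5] analyzed a refreshing-window scheme on a shared channel through approximate queueing formulas. Sathyavageeswaran et al. [6] found the structure of the optimal policy when one update stream shares a processor with one job queue.

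Koley and Singh [7] allowed requests to wait for a fresh copy. For one content with Poisson requests and a price per fetch, they proved that it is optimal to serve from the cache for a while and then to collect a batch before fetching. Their contents are coupled through storage, and deliveries use no channel time.

The closest work is [1]. It gives an inner and an outer bound on the achievable region. On the inner region, its main theorem [1, Theorem 4.1] bounds the AoI and the delay of a mixed-order drift-plus-penalty algorithm. It has no converse for the tradeoff, so it leaves the distance from the optimum open.

Our method draws on weakly coupled Markov decision processes (MDPs). Relaxing a hard constraint to its time average is due to Whittle [8], and following simulated single-arm policies is due to Hong et al. [9]. Zhang, Hong, and Wang [10] proved an $O(1/\sqrt M)$ gap for $M$ heterogeneous arms; see also [11], [12]. The theorem of [10] assumes a fixed finite state space, bounded rewards, a mixing condition on the optimal single-arm policies, and budgets proportional to $M$. It does not apply here. Our ages and queues are unbounded, the spare capacity may be arbitrarily small, and refresh cycles may grow with $M$.

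### B. Main Contributions

- **The achievable region, and bounds free of $V$.** Every load $\rho<1$ is achievable and no load $\rho>1$ is (Theorem 3.1). Wherever the bounds of [1] are finite, one policy beats both of them for all $V$. A second policy makes the AoI independent of $M$ (Theorem 3.2). These results need no independence between sources.
- **Near-optimality along the whole tradeoff.** Our main result is Theorem 4.1. Under the independence, variance, mixing, and weight assumptions (A1)–(A3), our algorithm matches any policy in both metrics to within $C\ell^2M^{2/3}/\delta$, where $\ell=\ln(eM/(1-\rho))$. The constant $C$ depends only on the largest transmission size and the constants in (A1)–(A3).
- **A square-root law.** Under the same assumptions and with equal delay weights, Theorem 5.1 gives an explicit converse and a corresponding achievability bound. Corollary 5.1 identifies two regimes, one at fixed load and one at heavy load, in which the cost of our algorithm is $1+o(1)$ times the optimum.

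Section II states the model and the result of [1]. Section III treats the achievable region. Section IV presents the algorithm and the main theorem. Section V derives the closed-form tradeoff, and Section VI concludes.

## II. System Model and Problem Formulation

### A. System Model

A BS caches $M$ messages, one from each source. Time is divided into frames of $N$ slots.

*1) Transmission model:* Uploading message $m$ in frame $t$ takes $\kappa_m(t)\in\{1,\dots,\hat K\}$ slots, where $\kappa_m(t)$ is a function of the uplink state $g_m(t)$. A request in queue $(m,k)$ asks for message $m$ and takes $k\in\{1,\dots,\bar K\}$ slots to serve. We call these slot counts *sizes*, and we assume $K\triangleq\max\{\hat K,\bar K\}\le N$.

*2) Information update model:* In frame $t$, queue $(m,k)$ receives $c_{m,k}(t)$ requests, with mean $\lambda_{m,k}$ and finite variance $\sigma_{m,k}^2$. The arrival matrices are i.i.d. over frames and independent of the channels.

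Let $u_m(t)\in\{0,1\}$ indicate an upload, and let $a_{m,k}(t)$ count the requests served. The ages and queues start from $x_m(1)=1$ and $q_{m,k}(1)=0$ and obey

$$
\begin{aligned}
x_m(t+1)&=x_m(t)+1-u_m(t)x_m(t),\\
q_{m,k}(t+1)&=h_{m,k}(t)+c_{m,k}(t),\qquad h_{m,k}(t)\triangleq q_{m,k}(t)-a_{m,k}(t)\ge0.
\end{aligned}\tag{1}
$$

Each frame must satisfy

$$
\sum_m\kappa_m(t)u_m(t)+\sum_{m,k}k\,a_{m,k}(t)\le N.\tag{2}
$$

A policy may use the arrivals before frame $t$, the channel states up to frame $t$, and independent randomness.

We write $\Lambda_m=\sum_k\lambda_{m,k}>0$, $\Lambda=\sum_m\Lambda_m$, and $p_m=\Lambda_m/\Lambda$. The rates by size are $\lambda_k=\sum_m\lambda_{m,k}$, and $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_K)$, with $\lambda_k=0$ for $k>\bar K$.

### B. Problem Formulation

Put $\langle y\rangle=\limsup_{J\to\infty}J^{-1}\sum_{t\le J}\mathbb E\,y(t)$. Fix delay weights $w_{m,k}\ge0$ that are positive whenever $\lambda_{m,k}>0$, and let $W=\sum_{m,k}w_{m,k}\lambda_{m,k}$. A request served in frame $t$ has AoI $x_m(t)+1\ge2$. The average AoI, weighted backlog, and average delay of a policy $\pi$ are

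$$
A_\pi=\frac1\Lambda\Big\langle\sum_{m,k}a_{m,k}(x_m+1)\Big\rangle,\qquad
B_\pi=\Big\langle\sum_{m,k}w_{m,k}q_{m,k}\Big\rangle,\qquad
D_\pi=1+\frac{B_\pi}{W}.
$$

For $V>0$, the scheduling problem is

$$
\textbf{(P1)}\qquad \mathrm{OPT}(V)=\inf_\pi\,(VA_\pi+D_\pi)\quad\text{s.t. (1), (2)}.
$$

For $w\equiv1$, Little's law makes $D_\pi$ the mean delay per request. The paper [1] uses $w_{m,k}=\lambda_{m,k}$, calls $1+B_\pi/\Lambda$ the delay, and minimizes $V\Lambda A_\pi+B_\pi$. That problem is equivalent to (P1) with $V$ replaced by $V\Lambda/W$.

Since $\mathbb Eq_{m,k}$ rises by at most $\lambda_{m,k}$ per frame, we have $(\mathbb Eq_{m,k}(J))^2\le2\lambda_{m,k}\sum_{t\le J}\mathbb Eq_{m,k}(t)$. Thus, if $D_\pi<\infty$, the mean service rates converge to the arrival rates, and

$$
A_\pi=2+\frac1\Lambda\Big\langle\sum_{m,k}a_{m,k}(x_m-1)\Big\rangle,\qquad
D_\pi=2+\frac1W\Big\langle\sum_{m,k}w_{m,k}h_{m,k}\Big\rangle.\tag{3}
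$$

*Remark 2.1 (The bounds of [1]):* Let $w_{m,k}=\lambda_{m,k}$, and let $\epsilon$ be the largest number such that

$$
\hat K+\sum_{k\le\bar K}k\lceil\lambda_k+M\epsilon\rceil\le N.\tag{4}
$$

For $\epsilon>0$, [1, Theorem 4.1] states that its algorithm satisfies

$$
A\le1+\frac{Q_0+C_0/V}{\Lambda},\qquad
B\le\frac{C_0+V(Q_0+\Lambda+M\bar K\epsilon)}{\epsilon},\tag{5}
$$

where

$$
Q_0=M^2\bar K\max_{m,k}(\lambda_{m,k}+\epsilon),\qquad
C_0=\tfrac12\sum_{m,k}\lambda_{m,k}\mathbb Ec_{m,k}^2+\tfrac12\max_{m,k}\lambda_{m,k}\lceil N/k\rceil^2.
$$

Because $Q_0>M\Lambda$, this AoI bound exceeds $M+1$ for every $V$.

## III. Achievable Region Analyses

We first define the load. We then divide the slots into streams of nearly constant rate and use these streams to characterize the achievable region.

*Definition 3.1:* The arrivals are *achievable* if some policy has finite $A_\pi$ and $D_\pi$. A *packing* is a vector $\boldsymbol n\in\mathbb Z_{\ge0}^K$ with $\sum_kkn_k\le N$. It provides $n_k$ *positions* of size $k$ in a frame. Let $\mathcal P$ be the convex hull of the packings. The *load* and the *spare capacity* are

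$$
\rho=\min\{s\ge0:\boldsymbol\lambda\in s\mathcal P\},\qquad\delta=N(1-\rho).
$$

For $K=1$, these are $\rho=\Lambda/N$ and $\delta=N-\Lambda$.

The polytope $\mathcal P$ is closed downward in $\mathbb R_{\ge0}^K$. Averaging the packings $\lfloor N/k\rfloor\boldsymbol e_k$ shows that it contains $\frac N{2K^2}\boldsymbol1$. For $\rho<1$, mixing this point with $\boldsymbol\lambda/\rho$ gives

$$
\boldsymbol\lambda+12d\boldsymbol1\in\mathcal P,\qquad d\triangleq\frac{\delta}{24K^2}.\tag{6}
$$

A *lane* is a stream of positions of one size, with a prescribed rate.

**Proposition 3.1:** *Take finitely many lanes whose vector of total rates by size lies in $\mathcal P$. There is a deterministic schedule, with one packing per frame, in which a lane of rate $r$ gets between $rn-\Delta$ and $rn+\Delta$ positions in any $n$ consecutive frames. Here $\Delta=2K^2+2K+2$.*

*Proof:* See Appendix A. ∎

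The next bound is a multi-frame version of the MaxWeight drift argument [13], [14].

**Proposition 3.2:** *Fix $k$, positive integers $\tau,n$, and $\epsilon>0$ with $n\ge\tau(\lambda_k+M\epsilon)$. Suppose that in every $\tau$th frame $t$ the BS selects a message $m^*$ maximizing $w_{m,k}(h_{m,k}(t)+\tau\lambda_{m,k})$. Suppose that it then offers queue $(m^*,k)$ at least $n$ positions during frames $t+1,\dots,t+\tau$. Then*

$$
\Big\langle\sum_mw_{m,k}q_{m,k}\Big\rangle\le\frac\tau{2\epsilon}\Big(\frac{n^2}{\tau^2}\max_mw_{m,k}+\sum_mw_{m,k}\sigma_{m,k}^2\Big).\tag{7}
$$

*Proof:* See Appendix B. ∎

The value $h_{m,k}(t)$ is known when frame $t$ is scheduled, so the BS can upload $m^*$ in that same frame. Each request served under this selection then has AoI at most $\tau+1$.

**Theorem 3.1:** *If $\rho>1$, the arrivals are not achievable. If $\rho<1$, some policy has finite average delay and gives every request an AoI of at most $1+\lceil28K^4/\delta\rceil$.*

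*Proof:* Let $f_j^\pi(J)$ be the mean number of size-$j$ uploads per frame over the first $J$ frames. The transmissions of each frame form a packing. Hence $D_\pi<\infty$ implies

$$
\operatorname{dist}\big(\boldsymbol\lambda+\boldsymbol f^\pi(J),\mathcal P\big)\to0,\tag{8}
$$

and so $\rho\le1$.

For $\rho<1$, let $\tau=\lceil28K^4/\delta\rceil$, so that $6d\tau\ge7K^2\ge\Delta+K$. Apply Proposition 3.1 to the rates in (6), and repeat its first $\tau$ frames periodically. Each period has at least $\tau(\lambda_k+6d)+K$ positions of size $k$.

For each $k\le\bar K$, reserve one position of size $K$ per period. In the frame of that position, make the selection of Proposition 3.2 and upload the selected message. The unreserved positions satisfy that proposition with $\epsilon=6d/M$. ∎

**Theorem 3.2:** *Let $w_{m,k}=\lambda_{m,k}$, and suppose that (4) holds with $\epsilon>0$.*

*(a) Some policy gives every request an AoI of at most $M+1$ and has $B\le C_0/\epsilon$. Both bounds are strictly below those in (5) for every $V>0$.*

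*(b) Some policy gives every request an AoI of at most $\bar K+1$ and has $B\le\bar KC_0/\epsilon$.*

*Proof:* Give each frame one upload position of size $\hat K$ and $\nu_k=\lceil\lambda_k+M\epsilon\rceil$ download positions of each size $k\le\bar K$.

For (a), upload the messages in round-robin order and use Proposition 3.2 with $\tau=1$. For (b), take $\tau=\bar K$, and in the frames $t\equiv k\pmod{\bar K}$ upload the message selected for size $k$.

In both cases $n=\tau\nu_k$. Since $\sum_k(k\nu_k)^2\le N^2$,

$$
\sum_k\nu_k^2\max_m\lambda_{m,k}\le\max_{m,k}\lambda_{m,k}(N/k)^2.
$$

Summing (7) over $k$ gives $B\le\tau C_0/\epsilon$. ∎

*Remark 3.1:* The backlog of the algorithm in [1] really does grow with $V$. That algorithm serves queue $(m,k)$ only if $\lambda_{m,k}q_{m,k}\ge V(x_m+1)\ge2V$. Each queue with positive rate therefore eventually stays at or above $2V/\lambda_{m,k}-N$, so $B\ge2VM-N\Lambda$. For $\bar K=1$, policy (b) has $V\Lambda A+B\le2V\Lambda+C_0/\epsilon$. In this case the algorithm of [1] is suboptimal for its own objective by a factor of at least $1+M/\Lambda-o(1)$ as $V\to\infty$.

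## IV. Relax-and-Track Algorithm

We now approach the optimal tradeoff. We first construct a finite linear program, then turn its solution into a feasible policy, and finally compare that policy with all others.

From here on we assume $\rho<1$ and the following.

- **(A1)** The processes $c_{m,k}$ and $g_m$ are mutually independent, and $\sigma_{m,k}^2\le\beta\lambda_{m,k}$.
- **(A2)** Each $g_m$ is a stationary finite Markov chain. Let $\underline\kappa_m$ be the least value of $\kappa_m$. There are an integer $H\ge1$ and a number $\gamma>0$ such that $\Pr\{\kappa_m(t+n)=\underline\kappa_m\mid g_m(t)\}\ge\gamma$ for all $m$ and all $n\ge H$.
- **(A3)** The weights of the queues with positive rates differ by a factor of at most $\omega$.

Poisson and Bernoulli arrivals allow $\beta=1$. Any finite family of stationary, irreducible, aperiodic finite chains satisfies (A2) for some $H$ and $\gamma$. The mean delay has $\omega=1$, while for the weights of [1], $\omega$ is the largest ratio of two positive arrival rates.

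Below, $C$ denotes a constant that depends only on $K,\beta,H,\gamma,\omega$ and may change from line to line.

### A. Local Systems and the Relaxed Problem

Define the effective number of messages $M_e=(\sum_m\sqrt{p_m})^2$, which lies in $[1,M]$. Set

$$
\ell=\ln\frac{eM}{1-\rho},\quad
\eta=\tfrac12M_e^{-1/3},\quad
\xi=\eta d,\quad
b=\frac\Lambda\xi,\quad
T=\Big\lceil\frac M\xi\Big\rceil,\quad
\bar c=\lceil M(\beta+N)\rceil.
$$

The *local system* of message $m$ follows (1), with channel $g_m$ and truncated arrivals $\min\{c_{m,k}(t),\bar c\}$. It has no slot constraint. We mark its variables with a tilde.

It runs in periods of $T_m$ frames, where $T_m=T$ if $\Lambda_m\le b$ and $T_m=1$ otherwise. It must obey three rules.

- **(R1)** Upload in the last frame of each period.
- **(R2)** Upload whenever more than $b$ requests remain after service.
- **(R3)** Serve all present requests whenever $\tilde x_m=1$.

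Its state consists of the index of the frame within the period, the age, the queue vector, and the channel state. When $\tilde x_m=1$, we record the queue vector as zero, because those requests leave at once and add nothing to the averages in (3).

Each recorded queue is at most $b+\bar c$. Every period starts with age one, zero recorded queues, and a stationary channel state. One period is therefore a finite-horizon MDP with finitely many states and actions.

A *local policy* is a randomized map from states to allowed actions. The state-action frequencies of local policies form the polytope defined by the flow equations of this MDP. A point of the polytope is realized by choosing actions in proportion to their frequencies at the current state [15]. The following averages over a period are affine in these frequencies:

$$
\tilde A=2+\frac1\Lambda\sum_{m,k}\mathbb E[\tilde a_{m,k}(\tilde x_m-1)],\qquad
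\tilde D=2+\frac1W\sum_{m,k}w_{m,k}\mathbb E\tilde h_{m,k},
$$

$$
f_j=\sum_m\Pr\{\tilde u_m=1,\ \kappa_m=j\}.
$$

Call a family of $M$ local policies *admissible* if

$$
\boldsymbol\lambda+(1+\eta)\boldsymbol f+3\xi\boldsymbol1\in\mathcal P.\tag{9}
$$

For a weight $V$ or an AoI target $A_0\ge2$, we solve one of two linear programs over admissible families:

$$
\textbf{(P2)}\ \ \min\ V\tilde A+\tilde D,\qquad\qquad
\textbf{(P3)}\ \ \min\ \tilde D\ \ \text{s.t.}\ \tilde A\le A_0.
$$

There are at most $(N+1)^K$ packings. For fixed $K$, both programs thus have size polynomial in $M$, $N$, $1/\delta$, $\beta$, and the number of states of each channel.

### B. Algorithm

Let $n_0=6\Delta\ell/(\eta\xi)$. If $n_0\le1$, set $n=1$ and $L=0$. Otherwise set

$$
n=\max\{H,\lceil n_0\rceil\},\qquad R=\lceil96H\ell/\gamma^2\rceil,\qquad L=(R+1)n.
$$

In both cases,

$$
L\le\frac{C\ell^2}{\eta\xi}.\tag{10}
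$$

Divide time into *blocks* of $n$ frames.

**Algorithm 1 (Relax and track)**

1. **Plan.** Solve (P2) or (P3). For each size $j$, open a download lane of rate $\lambda_j+\xi$ and an upload lane of rate $(1+\eta)f_j+\xi$. Also open a backup lane of size $K$ and rate $\xi$. Schedule these lanes by Proposition 3.1, which applies by (9).
2. **Simulate.** Run the local systems on the true arrivals and channels, with independent randomness and independent uniform period offsets. Until its first period begins, a local system uploads in every frame.
3. **Track uploads.**
   - If $L=0$, execute the current local uploads of size $j$ in upload lane $j$ while its positions last. Skip the others.
   - If $L>0$, keep an ordered list for each size $j$. At the start of a block, append every message that made a local upload of size $j$ in the previous block and is not already on that list. In each frame, use upload lane $j$ for the earliest listed messages with $\kappa_m(t)\le j$, and remove them from that list.
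4. **Track services.** A request of size $k$ that is served locally in frame $t$ joins a first-come-first-served line for download lane $k$ at the start of frame $t+L$. A request removed by truncation is treated as served locally in the frame after its arrival.
5. **Back up.** Use the backup lane to upload all messages in round-robin order.

A message chosen more than once in a frame is uploaded once. Every transmission fits in its position, so (2) holds. No request is dropped.

### C. Performance Analysis

Call a causal rule a *relaxed policy* if it obeys (1) and (8) and has finite $A_\pi$ and $D_\pi$. It need not obey (2). Every feasible policy with finite averages is a relaxed policy.

The first proposition says that the linear program loses little against any relaxed policy.

**Proposition 4.1:** *There is an admissible family with $\tilde A=2$ and $\tilde D\le2+\omega M_e/d$. For every relaxed policy $\pi$, there is also an admissible family with*

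$$
\tilde A\le A_\pi,\qquad\tilde D\le D_\pi+2\eta\omega M_e/d.
$$

*Proof:* See Appendix C. ∎

The second says that the real system loses little against the linear program. It needs no mixing assumption on the local policies.

**Proposition 4.2:** *Run with any admissible family, Algorithm 1 satisfies*

$$
\max\{A-\tilde A,\ D-\tilde D\}\le C\Big(\eta(\tilde D-2)+\frac{\ell^2}{\eta\xi}\Big).
$$

*Proof:* See Appendix D. ∎

**Theorem 4.1 (Main theorem):** *Assume $\rho<1$ and (A1)–(A3). There is a constant $C=C(K,\beta,H,\gamma,\omega)$ such that the following hold with*

$$
\Gamma=\frac{C\,\ell^2M_e^{2/3}}{\delta}.
$$

*(a) For every $A_0\ge2$, Algorithm 1 with (P3) satisfies*

$$
A\le A_0+\Gamma,\qquad D\le\inf\{D_\pi:A_\pi\le A_0\}+\Gamma.
$$

*The infimum ranges over all feasible policies and all relaxed policies.*

*(b) For every $V>0$, Algorithm 1 with (P2) satisfies*

$$
VA+D\le\mathrm{OPT}(V)+(1+V)\Gamma.
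$$

*Proof:* The first family in Proposition 4.1 is feasible for both programs, and $\tilde A\ge2$ always holds. Hence an optimizer of either program has $\tilde D-2\le\omega M_e/d$.

The second family shows that the optimal value of each program exceeds the corresponding infimum over policies by at most $2\eta\omega M_e/d$. Adding the loss in Proposition 4.2 gives both claims with an error of at most

$$
\frac Cd\Big(\eta M_e+\frac{\ell^2}{\eta^2}\Big)
$$

per metric. Since $\eta=\frac12M_e^{-1/3}$ and $d=\delta/(24K^2)$, this is at most $\Gamma$. ∎

## V. Closed-Form Tradeoff

To evaluate the optimum, define

$$
\Theta=\min\Big\{\sum_m\frac{p_m}{2\phi_m}\ :\ \phi_m>0,\ \ \boldsymbol\lambda+\sum_m\phi_m\boldsymbol e_{\underline\kappa_m}\in\mathcal P\Big\}.\tag{11}
$$

This is the refresh-rate problem of [3], [4], with the packing constraint in place of a single budget. For $K=1$, the Cauchy–Schwarz inequality gives

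$$
\Theta=\frac{(\sum_m\sqrt{p_m})^2}{2(N-\Lambda)}.
$$

**Theorem 5.1:** *Assume $\rho<1$, (A1), (A2), and $w\equiv1$. Every feasible policy satisfies*

$$
\sqrt{A_\pi}+\sqrt{D_\pi}\ \ge\ \sqrt\Theta-6\sqrt{\beta M/\Lambda}.\tag{12}
$$

*For each $s\in[0,1]$, Algorithm 1 with (P3) and $A_0=s^2\Theta+3$ satisfies*

$$
A\le s^2\Theta+3+\Gamma,\qquad D\le(1-s)^2\Theta+4+H/\gamma+\Gamma.\tag{13}
$$

*Proof:* See Appendix E. ∎

The curve in (13) comes from serving the requests in the first fraction $s$ of each refresh cycle at once and holding the others. This is the pattern found in [7] and in the classical lot-size model with backorders [16]. The converse (12) also covers policies that time their refreshes by watching the arrivals and the channels.

**Corollary 5.1:** *Consider networks with $\rho<1$ that satisfy (A1)–(A3), with $K,\beta,H,\gamma,\omega$ fixed and $M\to\infty$. Fix $V>0$, and run Algorithm 1 with (P2).*

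*(a) (Fixed load.) Suppose that $N$ and $\boldsymbol\lambda$ are fixed, the arrivals are Poisson, $\max_mp_m=O(1/M)$, and $\Lambda>N-\sum_kk\lambda_k$. Then*

$$
VA+D\le\big(1+O(M^{-1/3}\ln^2M)\big)\,\mathrm{OPT}(V).
$$

*(b) (Heavy load.) Suppose that $w\equiv1$, $M_e=\Omega(M)$, $\rho\to1$, $\ell=o(M^{1/6})$, and $\delta=o(M)$. Suppose also that $K=1$ or $\delta\ge1$. Then $\Theta$ has order $M/\delta$, and $1+\Gamma+M/\Lambda=o(\Theta)$. Thus (12) and (13) meet along the curve $\sqrt A+\sqrt D\sim\sqrt\Theta$, and*

$$
VA+D\sim\mathrm{OPT}(V)\sim\frac V{1+V}\,\Theta.
$$

*Proof:* See Appendix F. ∎

The last hypothesis of (a) says that there is less than one spare slot per request. For $K=1$ it reads $\rho>1/2$.

## VI. Conclusions

We determined the achievable region of the model of [1] up to its boundary and gave a single policy that beats the $O(1/V)$ versus $O(V)$ bounds for every $V$. Under (A1)–(A3), Algorithm 1 approximates the whole optimal tradeoff with an explicit additive error at every load below one. It is asymptotically optimal in the two regimes of Corollary 5.1, and in the second of them the optimum has a closed form.

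Algorithm 1 needs the arrival and channel distributions, and its linear program is exponential in $K$. We do not decide achievability at $\rho=1$, and we do not claim that the exponent $2/3$ is the best possible.

## Appendix A: Proof of Proposition 3.1

Let $\boldsymbol r\in\mathcal P$ be the vector of total rates. Among the distributions on packings with mean $\boldsymbol r$, choose one that minimizes $\mathbb E\|\boldsymbol n\|_2^2$. This is a linear program. We use a standard exchange argument from integer programming to show that its support has small diameter.

Suppose that two packings in the support have $n_i-n_i'\ge K+1$. Fill the idle slots of both with dummy items of size one, treated as a separate type. Both now have total size $N$. The items that $\boldsymbol n'$ has in excess of $\boldsymbol n$ therefore have total size at least $i(K+1)$, so there are at least $i$ of them.

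Among any $i$ integers, some nonempty subset has a sum divisible by $i$. Hence a set of these excess items has total size $ij$, with $1\le j\le K$. Exchange this set for $j$ items of size $i$ from $\boldsymbol n$.

The results are packings with the same sum $\boldsymbol n+\boldsymbol n'$. No coordinate difference grows in absolute value, and the $i$th strictly shrinks. Moving a little probability to the new packings lowers the second moment, a contradiction.

Every packing in the support is thus within $K$ of $\boldsymbol r$ in each coordinate. By Carathéodory's theorem, $\boldsymbol r$ is a convex combination of at most $K+1$ of them.

Tijdeman [17] constructs, for any probability vector $(\alpha_j)$, a sequence of indices in which the count of $j$ among the first $t$ terms differs from $\alpha_jt$ by less than one, for all $j$ and $t$. Order the packings by such a sequence.

On any interval, the count errors of the packings are below two in absolute value and sum to zero. The number of size-$k$ positions in $n$ frames therefore differs from $r_kn$ by at most $2K(K+1)$. Use the same theorem to divide the positions of each size among its lanes. This adds an error of at most two. ∎

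## Appendix B: Proof of Proposition 3.2

Fix a selection frame $t$ and omit the indices $m,k$. Put

$$
h=h(t),\quad y=h+\tau\lambda,\quad\theta=n\mathbf 1\{m=m^*\},\quad c'=\sum_{i=1}^{\tau-1}c(t+i).
$$

The $h+c(t)$ requests present in frame $t+1$ can use all the offered positions. Hence $h(t+\tau)\le(h+c(t)-\theta)^++c'$, and

$$
h(t+\tau)^2\le(h+c(t)+c'-\theta)^2+c'^2.
$$

Given the history at the selection, the right side has mean

$$
(y-\theta)^2+(2\tau-1)\sigma^2+(\tau-1)^2\lambda^2\ \le\ h^2+2y(\tau\lambda-\theta)+\theta^2+\tau^2\sigma^2.
$$

Here we used $y^2=h^2+2\tau\lambda y-\tau^2\lambda^2$. The selection rule gives

$$
\sum_mwy\theta=n\max_mwy\ge\tau\sum_m(\lambda+\epsilon)wy.
$$

Therefore

$$
\mathbb E\sum_mw\big(h(t+\tau)^2-h(t)^2\big)\le-2\tau\epsilon\,\mathbb E\sum_mwy+n^2\max_mw+\tau^2\sum_mw\sigma^2.
$$

Sum over the selection frames. Since $\mathbb Eq(t+i)\le\mathbb Ey$ for $1\le i\le\tau$, we obtain (7). ∎

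## Appendix C: Proof of Proposition 4.1

### A. From a global rule to local policies

Let $\pi$ be a causal rule that obeys (1) and has finite averages. Let $J$ be a multiple of $T$, and align all periods with frame 1. Label the requests, letting $\pi$ serve each queue in arrival order.

Control local system $m$ as follows. Upload whenever $\pi$ does, and also whenever (R1) or (R2) requires it. Serve a request when $\pi$ does or when (R3) requires it, whichever comes first.

The local ages and the sets of waiting requests are no larger than under $\pi$. A request served early has $\tilde x_m-1=0$. Thus neither sum in (3), taken over the first $J$ frames, increases.

Rule (R1) adds at most $M/T+\Lambda/b\le2\xi$ uploads per frame in total. Each use of (R2) clears more than $b$ requests in the next frame, so (R2) adds at most $\Lambda/b=\xi$ uploads per frame in expectation.

This control may use information about the other messages. By (A1) and the Markov property of $g_m$, that information does not affect the law of the next local state given the current local state and action. The state-action frequencies, averaged over the periods, therefore satisfy the flow equations. Hence they belong to a local policy.

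The frequency polytopes are compact. Letting $J\to\infty$ along a subsequence gives a family with

$$
\tilde A\le A_\pi,\qquad\tilde D\le D_\pi,\qquad\boldsymbol f\le\boldsymbol f^\pi+3\xi\boldsymbol1,\tag{14}
$$

where $\boldsymbol f^\pi$ is a limit point of $\boldsymbol f^\pi(J)$.

### B. A baseline family

Upload message $m$ every $\tau_m=\lceil\sqrt{M_e/p_m}/d\rceil$ frames, and serve its requests exactly when its age is one. The total upload rate is at most $d$. Every request has AoI two and is held for at most $\tau_m-1$ frames. Moreover, $\sum_mp_m(\tau_m-1)\le M_e/d$.

By (14), there is a family with

$$
\tilde A=2,\qquad\tilde D\le2+\omega M_e/d,\qquad\boldsymbol f\le(d+3\xi)\boldsymbol1.
$$

It is admissible by (6), because $(1+\eta)(d+3\xi)+3\xi\le12d$.

### C. Mixing the two families

Let $\pi$ be a relaxed policy, so that $\boldsymbol\lambda+\boldsymbol f^\pi\in\mathcal P$. Mix the frequencies of its family (14) with those of the baseline, using weights $1-2\eta$ and $2\eta$. The stated bounds on $\tilde A$ and $\tilde D$ follow because $A_\pi,D_\pi\ge2$.

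The mixture has $\boldsymbol f\le(1-2\eta)\boldsymbol f^\pi+5\xi\boldsymbol1$. Hence

$$
\boldsymbol\lambda+(1+\eta)\boldsymbol f+3\xi\boldsymbol1\le(1-\eta)(\boldsymbol\lambda+\boldsymbol f^\pi)+\eta(\boldsymbol\lambda+12d\boldsymbol1).
$$

The right side lies in $\mathcal P$, which proves (9). ∎

## Appendix D: Proof of Proposition 4.2

The simulated local systems are independent and receive no feedback from the real system. Because of the random offsets, each has the prescribed state-action law in every frame $t>T$. We consider only sufficiently large $t$, which does not affect time averages.

We use the Chernoff and Bernstein bounds [18]. If $X$ is a sum of independent $[0,1]$-valued variables, then

$$
\begin{aligned}
\Pr\{X\le x/2\}&\le e^{-x/8}&&\text{if }\mathbb EX\ge x,\\
\Pr\{X\ge x+y\}&\le e^{-y^2/(2x+2y/3)}&&\text{if }\mathbb EX\le x\text{ and }y>0.
\end{aligned}\tag{15}
$$

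### A. Uploads are rarely late

Say that $(m,t)$ *fails* if local system $m$ uploads in frame $t$ but the BS does not upload $m$ in frames $t,\dots,t+L$. We prove

$$
\Pr\{(m,t)\text{ fails}\mid\text{all arrivals of message }m\}\le5Ke^{-3\ell}.\tag{16}
$$

All probabilities in this subsection carry this conditioning. It changes neither the law of the other local systems nor the law of the channels.

Fix a size $j$, and put $\mu=\eta f_j+\xi$ and $r=f_j+\mu$. Since $n\ge n_0$ and $\eta\le1/2$,

$$
rn\ge\mu n\ge12\Delta\ell\ge72\ell.
$$

Let $I$ count the messages other than $m$ that make a local upload of size $j$ in a given block. It is a sum of independent indicators with mean at most $f_jn$. By (15) and $f_j\le\mu/\eta$,

$$
\Pr\{I\ge f_jn+\mu n/2\}\le e^{-\eta\mu n/9}\le e^{-4\ell}.
$$

Outside this event,

$$
I+1\le rn-\Delta-1.\tag{17}
$$

If $L=0$, then (17) shows that all local uploads of size $j$ in frame $t$ are executed. A union bound over $j$ gives (16). Assume from now on that $L>0$.

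*1) A long list uses every position.* Let $Z_i$ be the length of list $j$ at the start of block $i$, after the new entries are appended. Put $Z^*=6rn/\gamma$. Call block $i$ *good* if (17) holds for it and, in case $Z_{i-1}\ge Z^*$, the lane uses all its positions in block $i$.

Condition on the history through block $i-2$, which determines the list at the start of block $i-1$. Suppose that $Z_{i-1}\ge Z^*$, and fix a frame of block $i$. Every listed message has least size at most $j$. Since $n\ge H$, these messages have size at most $j$ in the fixed frame independently, each with probability at least $\gamma$. By (15), at least $3rn$ of them do, except with probability $e^{-3rn/4}$.

The lane has at most $2rn+\Delta\le3rn$ positions in blocks $i-1$ and $i$ together. Enough of these messages therefore remain listed to fill the fixed frame. At most $2rn$ frames of block $i$ contain a position, and $2rn\,e^{-3rn/4}\le e^{-4\ell}$. Hence a block is good with probability at least $1-2e^{-4\ell}$.

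*2) The list is short.* Suppose that blocks $i-1$ and $i$ are good. If $Z_i\ge Z^*+rn$, then $Z_{i-1}\ge Z^*$. Block $i$ then removes at least $rn-\Delta$ entries, and (17) gives $Z_{i+1}\le Z_i-1$. Otherwise $Z_{i+1}\le Z^*+2rn$. In either case,

$$
Z_{i+1}\le\max\{Z_i-1,\ 8rn/\gamma\}.
$$

Let $t$ lie in block $i_0$. A list never has more than $M$ entries. So if blocks $i_0-M,\dots,i_0$ are all good, then $Z_{i_0+1}\le8rn/\gamma$. The probability that one of them is not good is at most $2(M+1)e^{-4\ell}\le4e^{-3\ell}$.

*3) Message $m$ gets enough chances.* Let $G$ count the positions of the lane in blocks $i_0+1,\dots,i_0+R$ that lie in frames with $\kappa_m=\underline\kappa_m$. Suppose that $m$ is listed at the start of these blocks and is not uploaded during them. Then each of these $G$ positions removes an entry ahead of $m$, so $G<Z_{i_0+1}$.

The $R$ blocks contain at least $Rrn/2$ positions. Some residue class of frames modulo $H$ thus contains at least $Rrn/(2H)$ of them, and no frame contains more than $2rn$. By (A2), the indicators of $\kappa_m=\underline\kappa_m$ along this class stochastically dominate independent Bernoulli($\gamma$) variables. Dividing by $2rn$ and applying (15) gives

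$$
\Pr\Big\{G\le\frac{\gamma Rrn}{4H}\Big\}\le e^{-\gamma R/(32H)}\le e^{-3\ell}.
$$

The threshold is at least $24rn/\gamma$. With step 2, a failure of size $j$ has probability at most $5e^{-3\ell}$. Summing over $j$ proves (16).

### B. The download lines are short

Fix $k$. Put $\tilde h(t)=\sum_m\tilde h_{m,k}(t)$, with mean $\bar h_k$. Put $c(t)=\sum_mc_{m,k}(t)$, with variance $\sigma^2\le\beta\lambda_k$. The number of requests that join line $k$ in frame $t+L$ is

$$
v(t)=\tilde h(t-1)+c(t-1)-\tilde h(t),
$$

and $\mathbb Ev(t)=\lambda_k$. Let $Y_k(t)$ be the length of the line after service in frame $t$.

We compare the line with a queue of constant rate $r'=\lambda_k+\xi/2$:

$$
F(t)=\big(F(t-1)+v(t)-r'\big)^+=F(t-1)+v(t)-r'+U(t).
$$

Here $0\le U(t)\le r'$ and $U(t)F(t)=0$.

Each of the two backlogs is the largest excess of input over capacity on an interval ending at the present frame. On an interval of $n'\ge2\Delta/\xi$ frames, the download lane has at least $r'n'$ positions. Thus $Y_k(t+L)$ is at most $F(t)$ plus the last $\lfloor2\Delta/\xi\rfloor$ values of $v$, and

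$$
\langle Y_k\rangle\le\langle F\rangle+2\Delta\lambda_k/\xi.\tag{18}
$$

*1) The number of held requests is concentrated.* Write $\tilde h(t)-\bar h_k=X_1+X_2$. Here $X_1$ is the centered sum over $m$ of $\min\{\tilde h_{m,k}(t),2b\}$, and $X_2$ is the centered sum of $(\tilde h_{m,k}(t)-2b)^+$.

If $\Lambda_m>b$, then $\tilde h_{m,k}=0$. Otherwise (R2) and (R3) give $\tilde h_{m,k}(t)\le b+c_{m,k}(t-1)$. In both cases,

$$
(\tilde h_{m,k}(t)-2b)^+\le(c_{m,k}(t-1)-\lambda_{m,k})^+.
$$

Independence then gives $\mathbb EX_2^2\le\sigma^2$.

Put $\theta=\eta/(2b)$. The inequality $e^y\le1+y+y^2$ on $[0,1]$ and independence give $\mathbb Ee^{\theta X_1}\le e^{\theta\eta\bar h_k}$. Set $z=\eta\bar h_k+\theta^{-1}\ln(2r'/\xi)$. Since $y^+\le e^{\theta y}/\theta$,

$$
2r'\,\mathbb E(X_1-z)^+\le\xi/\theta.\tag{19}
$$

*2) A drift identity.* We use the quadratic drift method of Kingman, as developed in [19]. We apply it to the sum of $F$ and the held requests, because the input of that sum is i.i.d. whatever the local policies do.

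Let $\Phi(t)=F(t)+\tilde h(t)-\bar h_k-z$ and $\hat U=U(t)-\xi/2$. Then

$$
\Phi(t)-\hat U=\Phi(t-1)+c(t-1)-\lambda_k,
$$

and $c(t-1)$ is independent of $\Phi(t-1)$. Squaring and using $\hat UF(t)=-\xi F(t)/2$, we obtain

$$
\xi\,\mathbb EF(t)=\mathbb E\Phi(t-1)^2-\mathbb E\Phi(t)^2+\sigma^2+\mathbb E[2\hat UX_2-\hat U^2]+2\mathbb E[\hat U(X_1-z)].
$$

We have $2\hat UX_2-\hat U^2\le X_2^2$. By (19),

$$
2\mathbb E[\hat U(X_1-z)]=2\mathbb E[U(t)(X_1-z)]+\xi z\le\xi/\theta+\xi z.
$$

Averaging over $t$ yields $\langle F\rangle\le2\sigma^2/\xi+z+1/\theta$.

Now $1/\theta=2\Lambda/(\eta\xi)$ and $\ln(2r'/\xi)\le\ln(1+2N/\xi)\le C\ell$. By (A3), $\sum_k\bar h_k\le\omega\Lambda(\tilde D-2)$. With (18), these give

$$
\bar Y\triangleq\frac1\Lambda\sum_k\langle Y_k\rangle\le\eta\omega(\tilde D-2)+\frac{C\ell}{\eta\xi}.\tag{20}
$$

### C. Delay and AoI

A request held in the real system is either held locally, or within its $L$-frame lag, or in a download line. Hence

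$$
D\le\tilde D+\omega(L+\bar Y).\tag{21}
$$

In particular $D$ is finite, so (3) applies.

Call a request *exceptional* if it was removed by truncation, or if the last local upload before its local service failed. Truncation removes at most a fraction $1/M$ of the requests in expectation, because

$$
\mathbb E(c_{m,k}-\bar c)^+\le\mathbb Ec_{m,k}^2/\bar c\le\lambda_{m,k}(\beta+N)/\bar c.
$$

For any other request, (R1) and (R3) place the relevant local upload among at most $2T$ frames determined by its arrival frame. The bound (16) is conditional on the arrivals of that message, and $T\le Ce^{2\ell}$. The expected exceptional fraction is therefore at most $1/M+10KTe^{-3\ell}\le C/M$.

The backup lane uploads every message in any $\lceil(M+\Delta)/\xi\rceil$ consecutive frames, so $x_m-1\le(M+\Delta)/\xi$ always holds. Exceptional requests thus add at most $C/\xi$ to $A$ in (3).

Consider a request that is not exceptional. Let it be served locally in frame $t$, and let $u<t$ be the last local upload before $t$. The BS uploads the message in a frame of $[u,u+L]$. It serves the request in frame $t+L+y$, where $y\ge0$ is the wait in the line. The real age at service is then at most $(t-u)+L+y$, where $t-u$ is the local age at service.

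The waits $y$ of the requests served by frame $J$ sum to at most $\sum_{t\le J}\sum_kY_k(t)$. Therefore

$$
A\le\tilde A+L+\bar Y+C/\xi.\tag{22}
$$

Substituting (10) and (20) into (21) and (22) proves the proposition. ∎

## Appendix E: Proof of Theorem 5.1

### A. Converse

We may assume that $A_\pi$ and $D_\pi$ are finite. Fix $\alpha,\alpha'>0$ and put $\nu=\alpha\alpha'/(\alpha+\alpha')$. Over frames $1,\dots,J+1$, charge $\alpha$ per unit of delivered AoI and $\alpha'$ per frame that a request spends in a queue.

Fix $m$. Cut $\{1,\dots,J\}$ after each upload of $m$. This gives $n_m$ intervals $(t_{i-1},t_i]$ of lengths $\tau_i$, with $t_0=0$.

A request arriving in frame $t_{i-1}+j$ is either served by frame $t_i$, with AoI at least $j$, or queued for at least $\tau_i-j+1$ frames. Its charge is therefore at least $\int_{j-1}^j\psi_i(y)\,dy$, where

$$
\psi_i(y)=\min\{\alpha y,\ \alpha'(\tau_i-y)\}.
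$$

On $[0,\tau_i]$, the function $\psi_i$ vanishes at both ends, has integral $\nu\tau_i^2/2$, and has total variation $2\nu\tau_i$.

Let $S_i(j)$ be the number of arrivals for $m$ in the first $j$ frames of interval $i$, minus $\Lambda_mj$. Interpolate $S_i$ linearly, and put $S_i^*=\max_{j\le\tau_i}|S_i(j)|$. Integration by parts shows that, for $0<\varepsilon<1$, the arrivals of this interval are charged at least

$$
\nu\Big(\frac{\Lambda_m\tau_i^2}2-2\tau_iS_i^*\Big)\ge\nu\Big((1-\varepsilon)\frac{\Lambda_m\tau_i^2}2-\frac{2(S_i^*)^2}{\varepsilon\Lambda_m}\Big).
$$

Set $t_i=J$ for $i\ge n_m$. The $t_i$ are then bounded stopping times. Doob's $L^2$ maximal inequality and (A1) give $\mathbb E(S_i^*)^2\le4\beta\Lambda_m\mathbb E\tau_i$. Also,

$$
\sum_i\tau_i=J,\qquad\mathbb E\sum_i\tau_i^2\ge\mathbb E\frac{J^2}{n_m}\ge\frac{J^2}{\mathbb En_m}.
$$

Pass to a subsequence along which $\mathbb En_m/J\to\phi_m$ for all $m$. The limits are positive because the average charge is finite. Shrinking each upload to its least size preserves a packing, so $(\phi_m)$ is feasible in (11). Summing over $m$ and dividing by $\Lambda J$ gives

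$$
\alpha A_\pi+\alpha'D_\pi\ge\nu\Big((1-\varepsilon)\Theta-\frac{8\chi}\varepsilon\Big),\qquad\chi\triangleq\frac{\beta M}\Lambda.
$$

If $\Theta\le36\chi$, then (12) is trivial. Otherwise choose $\varepsilon=\sqrt{8\chi/\Theta}$, letting $\varepsilon\downarrow0$ if $\chi=0$. With $\alpha=A_\pi^{-1/2}$ and $\alpha'=D_\pi^{-1/2}$, we obtain

$$
\big(\sqrt{A_\pi}+\sqrt{D_\pi}\big)^2\ge\Theta-6\sqrt{\chi\Theta}\ge\big(\sqrt\Theta-6\sqrt\chi\big)^2.
$$

### B. Achievability

Let $(\phi_m)$ attain (11), and put $\tau_m=\lceil1/\phi_m\rceil$. Call the positive multiples of $\tau_m$ *ticks*. For each tick, upload $m$ in the first frame at or after it with $\kappa_m=\underline\kappa_m$. By (A2), the expected lag is at most $H/\gamma$. The lag is independent of the arrivals.

Consider a request first present $j$ frames after a tick, where $1\le j\le\tau_m$.

- If $j\le s\tau_m$, serve it as early as possible after that tick's upload. Its AoI is at most $j+1$, and it is held for at most the lag.
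- Otherwise, serve it in the frame after the next tick's upload. Its AoI is two, and it is held for $\tau_m-j+1$ frames plus the lag.

Requests present by the first tick wait for the first upload. Every upload of $m$ has size $\underline\kappa_m$, and these uploads have rate at most $\phi_m$, so (8) holds. Moreover,

$$
\frac1{\tau_m}\sum_{j\le s\tau_m}(j-1)\le\frac{s^2\tau_m}2,\qquad
\frac1{\tau_m}\sum_{j>s\tau_m}(\tau_m-j)\le\frac{(1-s)^2\tau_m+1}2.
$$

Since $\sum_mp_m\tau_m/2\le\Theta+1/2$, this rule is a relaxed policy with

$$
A_\pi\le s^2\Theta+3,\qquad D_\pi\le(1-s)^2\Theta+4+H/\gamma.
$$

Theorem 4.1(a) now gives (13). ∎

## Appendix F: Proof of Corollary 5.1

Put $\delta_0=N-\sum_kk\lambda_k$. By (2), a feasible policy with finite delay makes at most $\delta_0$ uploads per frame on average.

### A. Fixed load

Changing the weights to $w\equiv1$ changes $D_\pi-1$ by a factor of at most $\omega$. We may therefore prove the lower bound on the optimum for $w\equiv1$.

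Call $(m,t)$ *isolated* if message $m$ has an arrival in frame $t$ and none in the previous $2n$ frames. This has probability at least $\Lambda_me^{-(2n+1)\Lambda_m}$. Take $n=\lfloor c_1M\rfloor$ for a small constant $c_1>0$. Since $\max_m\Lambda_m=O(1/M)$ and $\Lambda>\delta_0$, isolated pairs occur at a total rate of at least $(\Lambda+\delta_0)/2$ for large $M$.

Choose one request from each isolated pair. If its AoI plus its delay is at most $n$, then the version it receives was uploaded within $n$ frames of its arrival. Different isolated pairs need different uploads for this.

The chosen requests whose AoI plus delay exceeds $n$ therefore occur at a rate of at least $(\Lambda-\delta_0)/2$. Every feasible policy thus has

$$
A_\pi+D_\pi\ge\frac{n(\Lambda-\delta_0)}{2\Lambda}.
$$

Hence $\mathrm{OPT}(V)=\Omega(M)$. Since $\Gamma=O(M^{2/3}\ln^2M)$, Theorem 4.1(b) proves (a).

### B. Heavy load

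The packings $\lfloor N/k\rfloor\boldsymbol e_k$ show that $\mathcal P$ contains every $\boldsymbol r\ge0$ with $\sum_kkr_k\le N-K+1$. Therefore

$$
\sum_kk\lambda_k\ge\rho(N-K+1)\ge\rho N/K.
$$

It follows that $\Lambda\ge\rho N/K^2$ and $\delta_0\le\delta+K-1\le K\delta$. The last step uses $K=1$ or $\delta\ge1$.

Every feasible point of (11) has $\sum_m\phi_m\le\delta_0$. By (6), the point $\phi_m=12d\sqrt{p_m/M_e}$ is feasible. The Cauchy–Schwarz inequality and this point give

$$
\frac{M_e}{2K\delta}\le\Theta\le\frac{K^2M_e}\delta.
$$

Under the hypotheses of (b), we conclude that $\Theta\to\infty$ and

$$
\frac\Gamma\Theta\le C\ell^2M_e^{-1/3}\to0,\qquad\frac M{\Lambda\Theta}=O\Big(\frac{1-\rho}\rho\Big)\to0.
$$

Since $VA_\pi+D_\pi\ge\frac V{1+V}(\sqrt{A_\pi}+\sqrt{D_\pi})^2$, the converse (12) gives $\mathrm{OPT}(V)\ge(1-o(1))V\Theta/(1+V)$. Taking $s=1/(1+V)$ in (13) gives the matching upper bound. Theorem 4.1(b) transfers this value to Algorithm 1 with (P2). ∎
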